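\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Finite-size stability thresholds for a line distribution network\\ with reactance and stochastic load demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the charging of electric vehicles with Poisson arrivals, exponential energy demands and $\alpha$-fair power allocation, under a bound $\Delta$ on the relative voltage drop. For a line with $N$ stations, equal arrival rates, identical edges without reactance and $\Delta\le\frac12$, Christianen et al.\ showed that the maximal feasible arrival rate $\lambda_N^D$ of the Distflow model satisfies $N^2\lambda_N^D\to\lambda_c^D$. For such a line, but with any nonnegative reactance and any $\Delta\in(0,1)$, we identify $\lambda_c^D$ and prove that
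\[
N(N+1)\le\lambda_c^D/\lambda_N^D\le N(N+1)+\tfrac74\qquad\text{for every }N\ge1.
\]
The queue is stable exactly below $\lambda_N^D$. For zero reactance we also compute the limit of $\lambda_c^D/\lambda_N^D-N(N+1)$ and show that it is positive. Finally, for arbitrary trees and arrival rates, we determine the worst-case ratio between the stability regions of the Distflow and Linearized Distflow models, in terms of $\Delta$ and the largest ratio of reactance to resistance.
\end{abstract}

\section{Introduction}
Each electric vehicle (EV) that draws power from a distribution network lowers the voltages in it. Since the voltage drop has to remain bounded, the vehicles compete for a limited resource. When they arrive at random, the network becomes a queuing system, and one wants to know which arrival rates it can sustain.

Christianen, Cruise, Janssen, Shneer, Vlasiou and Zwart \cite{CCJSVZ} studied this question on a line with $N$ charging stations, equal arrival rates and exponential demands. They assumed that each edge has resistance $r$ and no reactance, and that the relative voltage drop is limited to $\Delta\le\frac12$. Their main result \cite[Theorem 3.2]{CCJSVZ} says that the Distflow model is stable below a rate $\lambda_N^D$, and that
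\begin{equation}\label{eq:old}
N^2\lambda_N^D\to\frac{\pi}{2r}\erfi^2\Big(\sqrt{\ln\tfrac1{1-\Delta}}\Big)\qquad\text{as }N\to\infty .
\end{equation}
The limit comes without an error bound, so it does not certify any arrival rate for a network of a given size.

We replace \eqref{eq:old} by the inequalities
\[
\frac{\lambda_c^D}{N(N+1)+\frac74}\le\lambda_N^D\le\frac{\lambda_c^D}{N(N+1)} .
\]
They hold for the same line with every $N\ge1$, every reactance $x\ge0$ and every $\Delta\in(0,1)$ (Theorem \ref{thm:line}). The constant $\lambda_c^D$ is read off from one scalar initial value problem. For $x=0$ we compute the next term of the expansion (Theorem \ref{thm:second}). For general trees and unequal arrival rates we compare the Distflow model with its linearization, with best possible constants (Theorem \ref{thm:tree}).

\paragraph{Distribution networks}
Chertkov et al.\ \cite{Chertkov} and Wang, Turitsyn and Chertkov \cite{WTC} describe a long line with reactance by differential equations, which they obtain by a formal passage to the limit, and use them to study voltage collapse. Our limiting equation is a scalar form of theirs. The rescaling that turns it into an initial value problem appears in \cite{WTC}. Our contribution is the rigorous comparison with the finite network. For zero reactance, \cite{CJVZ} shows that the discrete and continuous voltages have the same growth along an infinite line with a fixed load per station. That regime has an unbounded voltage ratio and differs from ours.

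\paragraph{Power flow models}
The Distflow model and its linearization go back to Baran and Wu \cite{BW}. Exact convex relaxations, and the fact that the linearization overestimates voltages, are well known; see \cite{GLTL,AVZ}. In the other direction, \cite{BZ,SDB} give sufficient conditions for solvability that are tight for two nodes, and \cite{CKVZ} constructs polyhedral restrictions of the feasible region. Without reactance, the inner bound in Theorem \ref{thm:tree} is essentially the condition of \cite{SDB}. We obtain the optimal constant for every bound on the ratio of reactance to resistance.

\paragraph{Stability conditions for EV charging}
The queuing model is a bandwidth-sharing network, as in \cite{AVZ,CCJSVZ}. Once the set of feasible allocations is known to be convex, its stability condition follows from standard arguments \cite{BM,SS}. The difficulty is to locate the boundary of that set. The simulation study \cite{CVZ} considers a resistive line with unequal arrival rates and $\Delta=0.05$, and finds that the critical rates of the two power flow models differ by less than $5\%$. Theorem \ref{thm:tree} proves this bound, for the same $\Delta$, on every tree whose edges have reactance at most equal to their resistance.

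Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. The three theorems are proved in Sections \ref{sec:line}, \ref{sec:second} and \ref{sec:tree}. Appendices \ref{app:eq} and \ref{app:stab} contain the proofs of two standard facts.

\paragraph{Notation}
Vectors are bold, $\mathrm i$ is the imaginary unit, and $\bar z$ is the conjugate of $z$. We put
\[
c:=\frac1{1-\Delta},\qquad t_j:=j+\tfrac12,\qquad E_\pm(y):=\int_0^y e^{\pm u^2}\,du ,
\]
so that $E_+=\frac{\sqrt\pi}{2}\erfi$. A subset of $\mathbb R_+^N$ is coordinate-convex if it contains, along with any of its vectors, all smaller nonnegative vectors. Results of \cite{CCJSVZ} are numbered as in its arXiv version.

\section{Model description}\label{sec:model}
\subsection{Queuing model of EV-charging}
Vehicles arrive at stations $1,\dots,N$ according to independent Poisson processes with rates $\lambda_1,\dots,\lambda_N>0$. Their energy demands are independent and exponential with mean $1$. Let $X_j$ be the number of vehicles at station $j$, and let $p_j(\mathbf X)$ be the power given to that station. Then $X_j$ increases by one at rate $\lambda_j$ and decreases by one at rate $p_j(\mathbf X)$.

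Fix $\alpha\in(0,\infty)$ and a function $u_\alpha$ with $u_\alpha'(p)=p^{-\alpha}$. The $\alpha$-fair allocation $\mathbf p(\mathbf X)$ gives no power to empty stations and maximizes $\sum_{j:X_j>0}X_j^\alpha u_\alpha(p_j)$ over a constraint set $\mathcal C$. Stability means that $\mathbf X$ is positive recurrent.

\subsection{Distribution network model}
The network is a tree on $\{0,\dots,N\}$ with root $0$. The edge from a node $j\ge1$ to its parent $j^-$ has impedance $z_j=r_j+\mathrm ix_j$, with $r_j>0$ and $x_j\ge0$. We write $k\succeq j$ if $k$ belongs to the subtree rooted at $j$, and $k\succ j$ if also $k\ne j$. Sums over nodes never include the root.

Stations consume active power only. For $\Delta\in(0,1)$ we normalize as in \cite{CCJSVZ}: the root has voltage $c$, and all voltage magnitudes must be at least $1$.

The \emph{uniform line} is the case $j^-=j-1$, $z_j=z=r+\mathrm ix$ and $\lambda_j=\lambda$ for all $j$.

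\subsection{Power flow models}
Let $W_j$ be the squared voltage magnitude at $j$, and let $\ell_j$ be the squared current magnitude on the edge from $j^-$ to $j$. The load below this edge and the complex power that it delivers are
\begin{equation}\label{eq:S}
P_j:=\sum_{k\succeq j}p_k,\qquad S_j:=P_j+\sum_{k\succ j}z_k\ell_k .
\end{equation}
The \emph{Distflow} equations are
\begin{equation}\label{eq:DF}
W_{j^-}-W_j=2\re(\bar z_jS_j)+|z_j|^2\ell_j,\qquad \ell_jW_j=|S_j|^2,\qquad j=1,\dots,N.
\end{equation}
Let $\mathcal C^D$ be the set of $\mathbf p\ge\mathbf 0$ for which \eqref{eq:DF} has a solution with $W_0=c^2$ and all $W_j\ge1$. On the uniform line with $x=0$ and $\Delta\le\frac12$, this is the constraint set of \cite{CCJSVZ}; see Proposition 2.1 there.

The \emph{Linearized Distflow} model drops the terms containing $\boldsymbol\ell$ from the voltage equation. Its constraint set is
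\[
\mathcal C^L:=\Big\{\mathbf p\ge\mathbf 0:\ 2\sum_{k\preceq j}r_kP_k\le c^2-1\ \text{ for all }j\Big\}.
\]

We use two facts of a standard kind, which are proved in the appendices.

\begin{lemma}\label{lem:relax}
A vector $\mathbf p\ge\mathbf 0$ lies in $\mathcal C^D$ if and only if there are $\ell_j\ge0$ and $W_j\ge1$, with $W_0=c^2$, such that both relations in \eqref{eq:DF} hold with ``$\ge$'' in place of ``$=$''. The set $\mathcal C^D$ is compact, convex and coordinate-convex, and it contains a strictly positive vector.
\end{lemma}

\begin{proposition}\label{prop:stab}
For $\mathcal C=\mathcal C^D$ or $\mathcal C=\mathcal C^L$, the process $\mathbf X$ is positive recurrent if and only if $\boldsymbol\lambda\in\theta\mathcal C$ for some $\theta\in(0,1)$.
\end{proposition}

\section{Main results}\label{sec:main}
\subsection{Stability conditions under the Distflow model}
On the uniform line, let $\lambda_N^D$ be the largest $\lambda$ with $(\lambda,\dots,\lambda)\in\mathcal C^D$. Let $f$ solve
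\begin{equation}\label{eq:f}
f''(t)=\frac{r}{f(t)}+\frac{x^2t^2}{f(t)^3},\qquad f(0)=1,\quad f'(0)=0,
\end{equation}
and define the critical arrival rate
\begin{equation}\label{eq:lc}
\lambda_c^D:=c^2\max\Big\{\frac{t^2}{f(t)^2}:\ t\ge0,\ f(t)\le c\Big\}.
\end{equation}

\begin{theorem}\label{thm:line}
Consider the uniform line under the Distflow model, with any $N\ge1$, $r>0$, $x\ge0$ and $\Delta\in(0,1)$. The process $\mathbf X$ is positive recurrent if and only if $\lambda<\lambda_N^D$, and
\begin{equation}\label{eq:main}
\frac{\lambda_c^D}{N(N+1)+\frac74}\ \le\ \lambda_N^D\ \le\ \frac{\lambda_c^D}{N(N+1)} .
\end{equation}
Moreover, there is a unique $t_*>0$ with $f(t_*)=t_*f'(t_*)$, and
\begin{equation}\label{eq:cases}
\lambda_c^D=\begin{cases}\big(f^{-1}(c)\big)^2&\text{if }c\le f(t_*),\\[2pt] c^2t_*^2/f(t_*)^2&\text{if }c\ge f(t_*).\end{cases}
\end{equation}
\end{theorem}

Whatever the parameters, the bounds in \eqref{eq:main} differ by less than $1.6\%$ for $N=10$ and by less than $0.02\%$ for $N=100$. The approximation $\lambda_c^D/N^2$ suggested by \eqref{eq:old} is always an unstable arrival rate: it exceeds $\lambda_N^D$ by a factor of at least $1+1/N$.

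\begin{remark}\label{rem:res}
Let $x=0$. Then $f(t)=F(\sqrt r\,t)$, where $F''=1/F$, $F(0)=1$ and $F'(0)=0$. As in \cite[Appendix D]{CCJSVZ}, the identity $F'^2=2\ln F$ gives
\begin{equation}\label{eq:param}
F(\tau)=e^{y^2},\qquad F'(\tau)=\sqrt2\,y\qquad\text{at }\tau=\sqrt2E_+(y),\quad y\ge0.
\end{equation}
The point $t_*$ corresponds to the root $y_*\approx0.924$ of $2yE_+(y)=e^{y^2}$. Thus the limit formula \eqref{eq:old} is valid precisely for $\Delta\le1-e^{-y_*^2}\approx0.574$. For larger $\Delta$ the limit is set by voltage collapse, and $\lambda_c^D\approx0.585\,c^2/r$.
\end{remark}

We do not claim that the constant $\frac74$ is optimal. The next result shows that it cannot be replaced by a term that vanishes as $N\to\infty$.

\begin{theorem}\label{thm:second}
Consider the uniform line with $x=0$. Fix $\Delta\in(0,1)$ and put $y=\min\{\sqrt{\ln c},\,y_*\}$. Then
\[
\frac{\lambda_c^D}{\lambda_N^D}=N(N+1)+\beta+O(N^{-2})\qquad\text{as }N\to\infty,
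\]
where
\begin{equation}\label{eq:beta}
\beta=\frac14-\frac{E_+(y)}{12y}\Big(2e^{y^2}+e^{-y^2}-4yE_+(y)-2yE_-(y)\Big)>0 .
\end{equation}
\end{theorem}

\subsection{Comparison of stability regions}
On the uniform line, the threshold of the Linearized Distflow model is $\lambda_N^L=\lambda_c^L/(N(N+1))$, with $\lambda_c^L=(c^2-1)/r$; see \cite[Theorem 3.1]{CCJSVZ}. By Theorem \ref{thm:line},
\[
\frac{N(N+1)}{N(N+1)+\frac74}\cdot\frac{\lambda_c^D}{\lambda_c^L}\le\frac{\lambda_N^D}{\lambda_N^L}\le\frac{\lambda_c^D}{\lambda_c^L}.
\]
In the setting of \cite{CCJSVZ}, the ratio $\lambda_c^D/\lambda_c^L$ stays above $0.76$. Reactance changes this. If $x>0$ and $f(t)\le c$, then \eqref{eq:f} gives $c-1\ge x^2t^4/(12c^3)$, so that $\lambda_c^D\le c^2\sqrt{12c^3(c-1)}/x$. For fixed $\Delta$, the ratio $\lambda_N^D/\lambda_N^L$ therefore tends to zero as $x/r\to\infty$, uniformly in $N$.

When $x/r$ is bounded, the worst case can be found over all trees. For $\kappa\ge0$ put $\zeta=\sqrt{1+\kappa^2}$ and
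\begin{equation}\label{eq:gamma}
\gamma:=\begin{cases}\dfrac{2}{1+\sqrt{1+\zeta^2(c^2-1)}}&\text{if }c^2\le2+2/\zeta,\\[12pt]
\dfrac{c^2}{(1+\zeta)(c^2-1)}&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:tree}
Let $\Delta\in(0,1)$ and $\kappa\ge0$. For every tree with $0\le x_j\le\kappa r_j$ for all $j$,
\[
\gamma\,\mathcal C^L\subseteq\mathcal C^D\subseteq\mathcal C^L ,
\]
and the same inclusions hold for the stability regions. Over this class of trees, neither of the constants $\gamma$ and $1$ can be improved.
\end{theorem}

For $\Delta=0.05$ we get $\gamma\approx0.974$ if $\kappa=0$, and $\gamma\approx0.951$ if $\kappa=1$.

\section{Proof of Theorem \ref{thm:line}}\label{sec:line}
The stability statement follows from Proposition \ref{prop:stab}. The rest of the proof has four steps. We first write the Distflow equations as a recursion, and then study their continuous counterpart. For the upper bound, we average a discrete solution to obtain a supersolution of the continuous problem. For the lower bound, we sample a continuous solution to obtain a supersolution of the recursion.

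Throughout this section, $a=r\lambda$, $b=x\lambda$ and $\mu=a^2+b^2$.

\subsection{Recursion for the voltages}
Relabel the nodes from the far end, so that the root is node $N$. Let $m_j$ be $|z|^2$ times the squared current between nodes $j$ and $j-1$. Put $L_j=m_1+\dots+m_j$ and $m_0=L_0=0$. The power $S$ delivered by this edge satisfies $\bar zS=aj+L_{j-1}-\mathrm ibj$. Hence \eqref{eq:DF} becomes
\begin{align}
W_j-W_{j-1}&=2aj+L_{j-1}+L_j,\label{eq:rec1}\\
m_jW_{j-1}&=(aj+L_{j-1})^2+b^2j^2,\label{eq:rec2}
\end{align}
for $j=1,\dots,N$. We have $\lambda\le\lambda_N^D$ exactly when there is a solution with $W_0\ge1$ and $W_N=c^2$.

\begin{lemma}\label{lem:rec}
Suppose that \eqref{eq:rec1} holds and that all $W_j$ are positive. Then the equations \eqref{eq:rec2} are equivalent to
\begin{equation}\label{eq:rec3}
m_{j+1}-m_j=\frac{2(\mu t_j+aL_j)}{W_j},\qquad j=0,\dots,N-1 .
\end{equation}
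They imply that $m_j/j^2$ is nonincreasing in $j\ge1$.
\end{lemma}

\begin{proof}
Adding $m_j$ times \eqref{eq:rec1} to \eqref{eq:rec2} gives the equivalent equation
\begin{equation}\label{eq:rec4}
m_jW_j=(aj+L_j)^2+b^2j^2,
\end{equation}
which also holds for $j=0$. Subtracting \eqref{eq:rec4} at $j$ from \eqref{eq:rec2} at $j+1$ gives \eqref{eq:rec3}. Reversing this step gives the converse, by induction on $j$. Finally,
\[
\frac{m_{j+1}}{(j+1)^2}=\frac{(a+\frac{L_j}{j+1})^2+b^2}{W_j}\le\frac{(a+\frac{L_j}{j})^2+b^2}{W_j}=\frac{m_j}{j^2}.\qedhere
\]
\end{proof}

\subsection{The continuous counterpart}
The solution of \eqref{eq:f} satisfies $f\ge1$ and $0<f''\le r+x^2t^2$. It is therefore smooth and even on $\mathbb R$, and it increases to infinity on $[0,\infty)$.

The function $f-tf'$ starts at $1$ and has derivative $-tf''<0$ for $t>0$. Suppose that it never becomes negative. Then $f(t)/t$ is nonincreasing, so $-tf''\le-rt/f\le-r/f(1)$ for $t\ge1$, which is a contradiction. Hence $t_*$ exists and is unique. The ratio $t/f(t)$ increases up to $t_*$ and decreases afterwards, which proves \eqref{eq:cases}.

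\begin{lemma}\label{lem:cont}
For $\lambda,T>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\lambda T^2\le\lambda_c^D$.
\item[(ii)] There is a positive $V\in C^2[0,T]$ with
\begin{equation}\label{eq:bvp}
V''=\frac aV+\frac{b^2t^2}{V^3},\qquad V(0)\ge1,\quad V'(0)=0,\quad V(T)=c .
\end{equation}
\item[(iii)] There is a positive $V\in C^2[0,T]$ with
\[
V''\ge\frac aV+\frac{b^2t^2}{V^3},\qquad V(0)\ge1,\quad V'(0)=0,\quad V(T)\le c .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The solution of the differential equation with $V(0)=\rho>0$ and $V'(0)=0$ is $\rho f(\sqrt\lambda\,t/\rho)$. With $s=\sqrt\lambda\,T/\rho$, statement (ii) says that $\lambda T^2=c^2s^2/f(s)^2$ for some $s>0$ with $f(s)\le c$. By \eqref{eq:lc} and continuity, this is (i).

Clearly (ii) implies (iii). Let $V$ be as in (iii). It is convex and nondecreasing, so $1\le V\le c$. The operator
\[
(\Psi g)(t)=c-\int_t^T\!\!\int_0^s\Big(\frac a{g(u)}+\frac{b^2u^2}{g(u)^3}\Big)du\,ds
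\]
preserves the order of functions $g\ge1$, and $\Psi V\ge c-V(T)+V\ge V$. The iterates $\Psi^kV$ thus increase and are bounded by $c$. By dominated convergence their limit is a fixed point of $\Psi$, and so it solves \eqref{eq:bvp}.
\end{proof}

\subsection{Upper bound on $\lambda_N^D$}
Let $\lambda=\lambda_N^D$ and $T=\sqrt{N(N+1)}$. We verify condition (iii) of Lemma \ref{lem:cont}. Take a solution of \eqref{eq:rec1}--\eqref{eq:rec2} with $W_0\ge1$ and $W_N=c^2$. Continue the recursion for one more step, which defines $m_{N+1}$ and $W_{N+1}$. Lemma \ref{lem:rec} applies to the extended sequence.

For $0\le j\le N+1$ and $t\in[j-\frac12,j+\frac12)$, put $n(t)=j$ and $m(t)=m_j$. Define
\[
L(t)=\int_0^tm(s)\,ds,\qquad v(t)=W_0+2\int_0^t\big(an(s)+L(s)\big)ds .
\]
Then $L(t_j)=L_j$, and $v(t_j)=W_j$ by \eqref{eq:rec1}. Moreover,
\begin{equation}\label{eq:cell}
mv=(an+L)^2+b^2n^2 .
\end{equation}
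Indeed, both sides vanish on the interval with $j=0$. On each other interval they agree at the left endpoint by \eqref{eq:rec2}, and both have derivative $2m(an+L)$.

Let $(\mathcal Ag)(t)=\int_{t-1/2}^{t+1/2}g(s)\,ds$, and put $w=\mathcal Av$ on $[0,T]$. Since $(\mathcal An)(t)=t$, the function $w$ is $C^2$, with
\[
w(0)=W_0,\qquad w'(0)=0,\qquad w'=2(at+\mathcal AL),\qquad w''=2(a+\mathcal Am).
\]
By \eqref{eq:cell} and the Cauchy--Schwarz inequality,
\[
(\mathcal Am)\,w\ge\big|\mathcal A(an+L+\mathrm ibn)\big|^2=\tfrac14w'^2+b^2t^2 .
\]
Hence $V=\sqrt w$ satisfies
\[
VV''=\frac{w''}2-\frac{w'^2}{4w}\ge a+\frac{b^2t^2}{V^2}.
\]

It remains to show that $w(T)\le W_N$. Let $\Gamma(t)=2\int_0^tL(s)\,ds$. Then
\[
w(T)=W_0+aT^2+(\mathcal A\Gamma)(T),\qquad W_N=W_0+aT^2+\Gamma(t_N).
\]
Put $d=\sqrt{N+1}-\sqrt N$. The averaging window at $T$ is $[t_N-\xi,\,t_N+\eta]$, where
\[
\xi=N+1-T=d\sqrt{N+1},\qquad \eta=T-N=d\sqrt N .
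\]
In particular $\xi+\eta=1$ and $\xi-\eta=d^2=2N+1-2T$. In this window, $\Gamma(t_N+s)-\Gamma(t_N)$ equals $2L_Ns+m_Ns^2$ for $s\le0$ and $2L_Ns+m_{N+1}s^2$ for $s\ge0$. Therefore
\[
w(T)-W_N=-d^2L_N+\tfrac13\big(m_N\xi^3+m_{N+1}\eta^3\big).
\]
Let $q=m_N/N^2$. Lemma \ref{lem:rec} gives $m_{N+1}\le q(N+1)^2$ and $L_N\ge q\sum_{j\le N}j^2=qT^2(2N+1)/6$. Also $N^2\xi^3+(N+1)^2\eta^3=d^2T^3$. It follows that
\[
w(T)-W_N\le-\tfrac16qd^2T^2(2N+1-2T)\le0 .
\]
Lemma \ref{lem:cont} now gives $\lambda_N^DN(N+1)\le\lambda_c^D$.

\subsection{Lower bound on $\lambda_N^D$}
Now let $T^2=N(N+1)+\frac74=t_N^2+\frac32$ and $\lambda=\lambda_c^D/T^2$. By Lemma \ref{lem:cont}, problem \eqref{eq:bvp} has a solution $V$. It is a rescaling of $f$, so it extends to a smooth even solution on $\mathbb R$. In this subsection we put
\[
w=V^2,\qquad L=VV'-at,\qquad Q=\mu t+aL .
\]
The functions $L$ and $Q$ are odd, and
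\begin{equation}\label{eq:ode}
w'=2(at+L),\qquad wL'=(at+L)^2+b^2t^2,\qquad wL''=2Q .
\end{equation}
The second identity follows from \eqref{eq:bvp}, and the third is obtained by differentiating it. In particular, $L$ and $Q$ are nonnegative and convex on $[0,\infty)$. Define $\omega$ and $M$ on $[0,\infty)$ by $w(t)=\omega(t^2)$, $L(t)=tM(t^2)$ and $M(0)=0$. Then $\omega'=a+M$.

\begin{lemma}\label{lem:shape}
The functions $M$ and $s\mapsto\omega(\sqrt s)$ are increasing and concave. The ratio $Q(t)/t^3$ is nonincreasing for $t>0$.
\end{lemma}

\begin{proof}
Let $t>0$. Since $\mu\ge a^2$,
\[
awL'=a\mu t^2+2a^2tL+aL^2\le(\mu t+aL)(at+L)=\tfrac12Qw' .
\]
Using also $\mu/Q\le1/t$, we find
\[
\Big(\ln\frac Q{tw}\Big)'=\frac{\mu+aL'}{Q}-\frac1t-\frac{w'}w\le\frac{aL'}Q-\frac{w'}w\le0 .
\]
The derivative of $u\mapsto L'(\sqrt u)$ equals $Q/(tw)$ at $t=\sqrt u$. This function of $u$ is therefore increasing and concave, and it vanishes at $0$. The same holds for $M(u)=\int_0^1L'(s\sqrt u)\,ds$.

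Consequently $M(u)/u$ is nonincreasing. So are $\omega'(u)/u=(a+M(u))/u$ and $Q(t)/t^3=(\mu+aM(t^2))/t^2$, which gives the remaining claims.
\end{proof}

We sample the losses and the voltages on two different grids:
\[
\hat L_j=L(t_j)\quad(-1\le j\le N),\qquad \hat W_j=\omega\big(t_j^2+\tfrac32\big)\quad(0\le j\le N).
\]
Note that $1\le\hat W_j\le\hat W_N=c^2$.

\begin{lemma}\label{lem:super}
These sequences satisfy
\begin{align}
\hat W_j-\hat W_{j-1}&\ge2aj+\hat L_{j-1}+\hat L_j,&&1\le j\le N,\label{eq:sup1}\\
\hat L_{j+1}-2\hat L_j+\hat L_{j-1}&\ge2(\mu t_j+a\hat L_j)/\hat W_j,&&0\le j\le N-1.\label{eq:sup2}
\end{align}
\end{lemma}

\begin{proof}
Let $u_-=t_{j-1}^2$ and $u_+=t_j^2$, so that $u_+-u_-=2j$. Since $\omega'=a+M$ and $M$ is concave,
\[
\hat W_j-\hat W_{j-1}\ge2aj+j\big(M(u_-+\tfrac32)+M(u_++\tfrac32)\big).
\]
On the other hand,
\[
\hat L_{j-1}+\hat L_j=j\big(M(u_-)+M(u_+)\big)+\tfrac12\big(M(u_+)-M(u_-)\big).
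\]
Concavity and $\frac32\le2j$ give $j\big(M(u_-+\frac32)-M(u_-)\big)\ge\frac34\big(M(u_+)-M(u_-)\big)$. As $M$ is increasing, \eqref{eq:sup1} follows.

For \eqref{eq:sup2}, fix $j\ge0$ and let $\Lambda(s)=\max\{1-|s|,0\}$. For a continuous odd function $g$, put
\[
\langle g\rangle=\int_{\mathbb R}\Lambda(s)g(t_j+s)\,ds=\int_0^\infty K(t)g(t)\,dt,\qquad K(t)=\Lambda(t-t_j)-\Lambda(t+t_j).
\]
By Taylor's formula and \eqref{eq:ode}, the left-hand side of \eqref{eq:sup2} is $\langle L''\rangle=2\langle Q/w\rangle$.

On $[0,\infty)$ the kernel $K$ is nonnegative, has mass at most $1$, and has first moment $t_j$. Place the missing mass at $0$, where $Q$ vanishes. Jensen's inequality then gives $\langle Q\rangle\ge Q(t_j)$.

Let $\mathbb E$ denote expectation under the probability density $KQ/\langle Q\rangle$ on $[0,\infty)$. By Lemma \ref{lem:shape}, $w$ is a concave function of $t^4$. Two more applications of Jensen's inequality give
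\begin{equation}\label{eq:jensen}
\langle Q/w\rangle=\langle Q\rangle\,\mathbb E[1/w]\ge\frac{Q(t_j)}{\mathbb E[w]}\ge\frac{Q(t_j)}{\omega\big(\sqrt{\mathbb E[t^4]}\big)} .
\end{equation}
Under the density $Kt^3/\langle t^3\rangle$, the nonincreasing function $Q/t^3$ and the increasing function $t^4$ have nonpositive covariance. Hence $\mathbb E[t^4]\le\langle t^7\rangle/\langle t^3\rangle$. The second, fourth and sixth moments of $\Lambda$ are $\frac16$, $\frac1{15}$ and $\frac1{28}$. With $u=t_j^2$, we obtain
\[
\mathbb E[t^4]\le\frac{u^3+\frac72u^2+\frac73u+\frac14}{u+\frac12}\le\frac{u^3+\frac72u^2+\frac{15}4u+\frac98}{u+\frac12}=\big(u+\tfrac32\big)^2 .
\]
The last denominator in \eqref{eq:jensen} is thus at most $\hat W_j$, which proves \eqref{eq:sup2}.
\end{proof}

We now turn these inequalities into an exact solution. For $\mathbf W$ in the box $\prod_{j=0}^N[\hat W_j,c^2]$, define $m_j$ and $L_j=m_1+\dots+m_j$ by \eqref{eq:rec3}, starting from $m_0=L_0=0$. Since $\hat L_0\ge0\ge\hat L_{-1}$, induction using \eqref{eq:sup2} gives
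\[
0\le m_j\le\hat L_j-\hat L_{j-1},\qquad 0\le L_j\le\hat L_j,\qquad 0\le j\le N.
\]
By \eqref{eq:sup1}, the continuous map
\[
\Phi(\mathbf W)_j=c^2-\sum_{k=j+1}^N\big(2ak+L_{k-1}+L_k\big)
\]
sends the box into itself. By Brouwer's theorem it has a fixed point. This point satisfies \eqref{eq:rec1} and \eqref{eq:rec3}, hence also \eqref{eq:rec2}, and it has $W_0\ge1$ and $W_N=c^2$. So $\lambda\le\lambda_N^D$, which completes the proof of Theorem \ref{thm:line}.\qed

\section{Proof of Theorem \ref{thm:second}}\label{sec:second}
Without reactance, the recursion is the St\"ormer--Verlet discretization of $F''=1/F$. We expand its error in the usual way (see \cite{HLW}), solve for the first correction in closed form, and then compute $\lambda_N^D$.

\subsection{Approximation of the voltages}
Let $x=0$ and $V_j=\sqrt{W_j}$. From \eqref{eq:rec1} and \eqref{eq:rec2} we get $V_{j-1}(V_j-V_{j-1})=aj+L_{j-1}$ and $V_j(V_j-V_{j-1})=aj+L_j$. Hence $U_j=V_j/V_0$ satisfies the recursion of \cite{CCJSVZ},
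\begin{equation}\label{eq:U}
U_{j+1}-2U_j+U_{j-1}=\frac{h^2}{U_j},\qquad U_{-1}=U_0=1,
\end{equation}
with $h^2=r\lambda/V_0^2$. Put $\varepsilon=1/t_N$ and $h=\varepsilon\tau$, and call $\tau\ge0$ \emph{admissible} if $U_N\le c$. The conditions $V_0\ge1$ and $V_0U_N=c$ give
\begin{equation}\label{eq:max}
r\lambda_N^D\varepsilon^{-2}=\max\big\{c^2\tau^2/U_N^2:\ \tau\text{ admissible}\big\}.
\end{equation}
By \eqref{eq:main}, every admissible $\tau$ satisfies $\tau^2\le r\lambda_N^D\varepsilon^{-2}\le\frac98r\lambda_c^D$. We may thus restrict $\tau$ to a fixed, sufficiently large compact interval. The error terms below are uniform on it.

Define
\[
J(\tau)=\int_0^\tau\frac{ds}{F(s)^2},\qquad G=\frac1{24}\Big(2(\tau F'-F)+F'J-\frac1F\Big).
\]
The function $G$ is smooth and even, and $G(0)=-\frac18$. The operator $g\mapsto g''+g/F^2$ maps $\tau F'-F$ to $0$, maps $F'J$ to $2(1-F'^2)/F^3$, and maps $1/F$ to $2F'^2/F^3$. Since $F^{(4)}=(2F'^2-1)/F^3$, it follows that
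\[
G''+G/F^2=-F^{(4)}/12 .
\]
By Taylor expansion, $Y_j=F(t_jh)+h^2G(t_jh)$ therefore satisfies
\[
Y_{j+1}-2Y_j+Y_{j-1}=\frac{h^2}{Y_j}+O(h^6),\qquad Y_{-1}=Y_0=1+O(h^4).
\]
For large $N$ we have $U_j\ge1$ and $Y_j\ge\frac12$. Subtracting from \eqref{eq:U} and summing twice gives
\[
|U_j-Y_j|\le O(h^4)+2h^2N\sum_{k=0}^{j-1}|U_k-Y_k|,\qquad 0\le j\le N.
\]
Since $hN$ is bounded, the discrete Gronwall inequality yields
\begin{equation}\label{eq:exp}
U_N=F_\varepsilon(\tau)+O(\varepsilon^4),\qquad F_\varepsilon(\tau):=F(\tau)+\varepsilon^2\tau^2G(\tau).
\end{equation}

\subsection{Computation of $\lambda_N^D$}
Let $y$ be as in the theorem. Put $\tau_0=\sqrt2E_+(y)$ and $\sigma=\tau_0G(\tau_0)/F'(\tau_0)$. We claim that
\begin{equation}\label{eq:claim}
\lambda_N^D\varepsilon^{-2}=\lambda_c^D\big(1-2\sigma\varepsilon^2+O(\varepsilon^4)\big).
\end{equation}
Below, $C$ is a sufficiently large constant.

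Suppose first that $y<y_*$. Then $F(\tau_0)=c$ and $r\lambda_c^D=\tau_0^2$. The equation $F_\varepsilon=c$ has the root $\tau_\varepsilon=\tau_0(1-\sigma\varepsilon^2)+O(\varepsilon^4)$. By \eqref{eq:exp}, the point $\tau_\varepsilon-C\varepsilon^4$ is admissible, and every admissible point is at most $\tau_\varepsilon+C\varepsilon^4$. For small $\varepsilon$, the ratio $\tau/F_\varepsilon(\tau)$ is increasing on a fixed neighborhood of $[0,\tau_0]$. So the maximum in \eqref{eq:max} is $\tau_\varepsilon^2+O(\varepsilon^4)$, which gives \eqref{eq:claim}.

Suppose next that $y=y_*$. Then $\tau_0$ is the unique maximizer of $\tau/F(\tau)$, and the second derivative of this ratio is negative there. Hence both the maximum of $\tau/F_\varepsilon(\tau)$ and its value at $\tau_0-C\varepsilon^2$ equal $\tau_0/F_\varepsilon(\tau_0)+O(\varepsilon^4)$. The point $\tau_0-C\varepsilon^2$ is admissible, because $F(\tau_0)\le c$. Now \eqref{eq:claim} follows from \eqref{eq:cases} and $F(\tau_0)=\tau_0F'(\tau_0)$.

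By \eqref{eq:claim},
\[
\lambda_c^D/\lambda_N^D=N(N+1)+\tfrac14+2\sigma+O(N^{-2}).
\]
Let $B(y)$ be the expression in parentheses in \eqref{eq:beta}. From \eqref{eq:param} we get $J(\tau_0)=\sqrt2E_-(y)$ and $G(\tau_0)=-B(y)/24$. Thus $\frac14+2\sigma=\beta$.

Finally, $B(0)=3$ and $B'(y)=-4ye^{-y^2}-4E_+(y)-2E_-(y)\le-4y$, so $B(y)\le3-2y^2$. Since $0<y<1$ and $e^s\le1+2s$ on $[0,1]$, we also have $E_+(y)\le y(1+\frac23y^2)$. Hence $E_+(y)B(y)\le3y(1-\frac49y^4)<3y$, that is, $\beta>0$.\qed

\subsection{Numerical validation}
The tables in \cite[Section 6]{CCJSVZ} provide an independent check. For $N=100$ and $r\lambda_N^D=10^{-5}$, they list $c=1.05008474\ldots$ and $r\lambda_c^D=0.10100016402\ldots$. These values give $\lambda_c^D/\lambda_N^D-N(N+1)\approx0.01640$. For this $c$, formula \eqref{eq:beta} gives $\beta\approx0.01640$.

\section{Proof of Theorem \ref{thm:tree}}\label{sec:tree}
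By Proposition \ref{prop:stab}, it suffices to consider the constraint sets. We return to the labels of Section \ref{sec:model}.

\subsection{The inclusions}
Since $\re(\bar z_jz_k)\ge0$, every solution of \eqref{eq:DF} with positive voltages has $W_{j^-}-W_j\ge2r_jP_j$. Summing along paths from the root gives $\mathcal C^D\subseteq\mathcal C^L$.

For the other inclusion, put
\[
D_0=\tfrac12\gamma(c^2-1),\qquad w_*=\max\{1,\zeta D_0\},\qquad H(D)=w_*+2D+\zeta^2D^2/w_* .
\]
In the first case of \eqref{eq:gamma} we have $w_*=1$, and in the second $w_*=\zeta D_0$. In both cases $H(D_0)=c^2$.

Let $\mathbf p\in\gamma\mathcal C^L$. Then $D_j:=D_0-\sum_{k\preceq j}r_kP_k$ is nonnegative for all $j$. We apply Lemma \ref{lem:relax} with
\[
W_j=H(D_j)\ge1,\qquad \ell_j=P_j^2/w_* .
\]
Exchanging the order of summation gives
\[
\sum_{k\succ j}r_kP_k^2=\sum_{i\succ j}p_i\sum_{j\prec k\preceq i}r_kP_k=\sum_{i\succ j}p_i(D_j-D_i)\le P_jD_j .
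\]
By \eqref{eq:S}, it follows that $0\le\re S_j\le P_j(1+D_j/w_*)$ and $0\le\im S_j\le\kappa P_jD_j/w_*$. Therefore
\[
|S_j|^2\le P_j^2\Big(1+\frac{2D_j}{w_*}+\frac{\zeta^2D_j^2}{w_*^2}\Big)=\ell_jW_j
\]
and
\[
2\re(\bar z_jS_j)+|z_j|^2\ell_j\le2r_jP_j\Big(1+\frac{\zeta^2D_j}{w_*}\Big)+\frac{\zeta^2r_j^2P_j^2}{w_*}=H(D_j+r_jP_j)-H(D_j).
\]
The last expression is $W_{j^-}-W_j$. So $\mathbf p\in\mathcal C^D$.

\subsection{Optimality of the constants}
Take $N=1$ and $z_1=1+\mathrm i\kappa$, so that $\mathcal C^L=[0,\frac12(c^2-1)]$. A load $p\ge0$ belongs to $\mathcal C^D$ exactly when
\[
\min_{W\ge1}\big(W+2p+\zeta^2p^2/W\big)\le c^2 .
\]
The minimum is strictly increasing in $p$. For $p=D_0$ it is attained at $w_*$ and equals $c^2$. Hence $\mathcal C^D=\gamma\mathcal C^L$.

For the constant $1$, take a line with $z_j=2^j(1+\mathrm i\kappa)$. Choose the loads so that $P_j=2^{-j}\delta$, where $\delta>0$ solves $N(2\delta+12\zeta^2\delta^2)=c^2-1$. Put $\ell_j=4P_j^2$ and $W_j=c^2-j(c^2-1)/N$. Then $\sum_{k>j}r_k\ell_k\le4\delta P_j$. For large $N$ we have $4\zeta\delta\le1$, and so
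\[
|S_j|^2\le4P_j^2\le\ell_jW_j,\qquad 2\re(\bar z_jS_j)+|z_j|^2\ell_j\le2\delta+12\zeta^2\delta^2=W_{j-1}-W_j .
\]
By Lemma \ref{lem:relax}, $\mathbf p\in\mathcal C^D$. On the other hand, $2\sum_jr_jP_j=2N\delta\to c^2-1$ as $N\to\infty$. For any $\theta<1$, we thus have $\mathbf p\notin\theta\mathcal C^L$ when $N$ is large.\qed

\appendix
\section{Equivalence for the Distflow model}\label{app:eq}
\begin{proof}[Proof of Lemma \ref{lem:relax}]
A solution of \eqref{eq:DF} satisfies the inequalities. Conversely, let $(\hat{\boldsymbol\ell},\hat{\mathbf W})$ satisfy them. For $\mathbf 0\le\boldsymbol\ell\le\hat{\boldsymbol\ell}$, define $S_j(\boldsymbol\ell)$ by \eqref{eq:S}. Define $W_j(\boldsymbol\ell)$ by the first equation in \eqref{eq:DF}, starting from $W_0=c^2$.

All impedances lie in the first quadrant, so $|S_j|$ and $\re(\bar z_jS_j)$ are nondecreasing in $\boldsymbol\ell$ and in $\mathbf p$. Hence $W_j(\boldsymbol\ell)\ge\hat W_j\ge1$ and $|S_j(\boldsymbol\ell)|^2/W_j(\boldsymbol\ell)\le\hat\ell_j$. By Brouwer's theorem, the map $\boldsymbol\ell\mapsto(|S_j(\boldsymbol\ell)|^2/W_j(\boldsymbol\ell))_j$ has a fixed point in the box $[\mathbf 0,\hat{\boldsymbol\ell}]$. This fixed point solves \eqref{eq:DF}.

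The inequalities define a convex set of triples $(\mathbf p,\boldsymbol\ell,\mathbf W)$, because $|S|^2/W$ is jointly convex. This set is closed. It is bounded, because $1\le W_j\le c^2$ and $2r_jP_j+|z_j|^2\ell_j\le c^2$. Its projection $\mathcal C^D$ is thus compact and convex. Coordinate-convexity follows from the monotonicity in $\mathbf p$.

Finally, take $p_j=\ell_j=\delta$ for all $j$, and $\mathbf W=\mathbf W(\boldsymbol\ell)$. Then $|S_j|^2=O(\delta^2)$ and $W_j=c^2-O(\delta)$, so the inequalities hold for small $\delta>0$.
\end{proof}

\section{Stability result}\label{app:stab}
\begin{proof}[Proof of Proposition \ref{prop:stab}]
Both constraint sets are compact, convex and coordinate-convex, and both contain a strictly positive vector. Since $u_\alpha'(0+)=\infty$, every occupied station receives positive power. So $\mathbf X$ is irreducible, with bounded transition rates.

Let $\boldsymbol\lambda=\theta\boldsymbol\nu$ with $\boldsymbol\nu\in\mathcal C$ and $\theta<1$. We follow \cite{BM}. Optimality of $\mathbf p(\mathbf X)$ and concavity of $u_\alpha$ give
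\[
\sum_jX_j^\alpha\nu_j^{-\alpha}\big(p_j(\mathbf X)-\nu_j\big)\ge0 .
\]
As $|\mathbf X|\to\infty$, the drift of $\sum_j\nu_j^{-\alpha}X_j^{1+\alpha}/(1+\alpha)$ is therefore
\[
\sum_jX_j^\alpha\nu_j^{-\alpha}\big(\lambda_j-p_j(\mathbf X)\big)+o(|\mathbf X|^\alpha)\le-(1-\theta)\sum_j\nu_j^{1-\alpha}X_j^\alpha+o(|\mathbf X|^\alpha).
\]
Foster's criterion gives positive recurrence.

Conversely, let $\mathbf X$ be positive recurrent and stationary. Balancing the transitions between $\{X_j\le n\}$ and its complement gives $\lambda_j\mathbb P(X_j=n)=\mathbb E[p_j(\mathbf X);X_j=n+1]$. Summing over $n$ yields $\boldsymbol\lambda=\mathbb E[\mathbf p(\mathbf X)]$. Since $\mathbf p(\mathbf 0)=\mathbf 0$ and $\mathcal C$ is compact and convex, $\boldsymbol\lambda\in\theta\mathcal C$ with $\theta=\mathbb P(\mathbf X\ne\mathbf 0)<1$.
\end{proof}

\end{document}
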